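# Momentum with Rotation and Sparsification: The price of an unknown support in sparse recovery with restricted isometry property

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of multiplication by $\Phi$ and $\Phi^\top$ are needed to recover an $s$-sparse vector $x^*$ from $y=\Phi x^*$ to $L$ bits, uniformly in the dimensions, when $\Phi$ has isometry constant $\delta_{2s}\le\delta$. For every $0<\delta<1/\sqrt2$, the optimal number for deterministic algorithms is

$$\frac{L}{\log_2(1/\rho)}+\Theta(L^{1/3}),\qquad \rho=\frac{\delta}{1+\sqrt{1-\delta^2}}.$$

The first term is the cost of the Chebyshev iteration when the support of $x^*$ is given. Thus an unknown support leaves the rate of convergence unchanged, but costs $\Theta(L^{1/3})$ extra rounds. Our algorithm, called `MoRS` (Momentum with Rotation and Sparsification), does linear extra work per round and tolerates noise. The lower bound also holds for randomized algorithms under arbitrarily small rounding errors. For $\delta>1/\sqrt2$, no number of deterministic rounds suffices in all dimensions.

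## 1. Introduction

Iterative methods for sparse recovery spend most of their time multiplying vectors by the measurement matrix and its transpose. The number of these products is therefore a natural measure of their cost.

Let $y=\Phi x^*$, where $\Phi\in\mathbb R^{m\times n}$ and $x^*$ has at most $s$ nonzero entries. The isometry constant $\delta_t$ is the least number for which

$$(1-\delta_t)\|x\|^2\le\|\Phi x\|^2\le(1+\delta_t)\|x\|^2\quad\text{for all $t$-sparse }x.$$

Garg and Khandekar (2009) showed that, under the restricted isometry property (RIP) $\delta_{2s}<1/3$, their algorithm `GraDeS` gains each bit of accuracy in a number of iterations independent of $m$, $n$ and $s$. They compared algorithms by the exact constants in such counts. In their analysis, sparsification gives back part of the progress of every gradient step. We ask how much of this loss is unavoidable: *how many more iterations does recovery take than it would if the support were known?*

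**The model.** An algorithm receives $y$, $s$ and a bound $\delta\ge\delta_{2s}$. In one *round* it multiplies a vector of its choice by $\Phi$, and then another by $\Phi^\top$. It has no other access to $\Phi$. Let $T^*(\delta,L)$ be the least number of rounds with which a deterministic algorithm can guarantee $\|x-x^*\|\le2^{-L}\|x^*\|$ for all $m,n,s,\Phi$ and $x^*$. Logarithms are to base 2.

**Earlier approaches.** If the support is known, $t$ rounds of the Chebyshev iteration give error at most $2\rho^t\|x^*\|$ (Golub & Varga, 1961). Lower bounds for such linear systems go back to Nemirovsky and Yudin (1983); see Dereziński et al. (2026) for randomized algorithms.

For unknown support, the guarantees for iterative hard thresholding (IHT) were improved by Foucart (2011) and by Zhao and Luo (2023), as shown in Table 1. Momentum and conjugate gradient variants also converge linearly (Blanchard et al., 2015; Khanna & Kyrillidis, 2018; Sun et al., 2022). Khanna and Kyrillidis note that their rate is no better than that of plain IHT, and ask when acceleration can be guaranteed. Accelerated rates are known once the support has been identified (Johnstone & Moulin, 2015). They give no uniform bound, because a signal with entries at all scales need not have its support identified before the desired accuracy is reached. Finally, $\delta_{2s}<1/\sqrt2$ is the sharp condition for $\ell_1$-minimization (Davies & Gribonval, 2009; Cai & Zhang, 2014).

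*Table 1. Rounds needed for $L$ bits, up to an additive constant.*

| Algorithm | Rounds | Condition |
|---|---|---|
| `GraDeS` (Garg & Khandekar, 2009) | $2L/\log\frac{1-\delta_{2s}}{2\delta_{2s}}$ | $\delta_{2s}<1/3$ |
| IHT (Foucart, 2011) | $L/\log\frac1{\sqrt3\,\delta_{3s}}$ | $\delta_{3s}<1/\sqrt3$ |
| IHT (Zhao & Luo, 2023) | $L/\log\frac{\sqrt5-1}{2\delta_{3s}}$ | $\delta_{3s}<\frac{\sqrt5-1}2$ |
| Chebyshev iteration | $L/\log(1/\rho)$ | support given |
| `MoRS` (this paper) | $L/\log(1/\rho)+O(L^{1/3})$ | $\delta_{2s}\le\delta<1/\sqrt2$ |
| Lower bound (this paper) | $L/\log(1/\rho)+\Omega(L^{1/3})$ | same as above |

**Results and techniques.** We prove the last two rows of the table. At $\delta=0.3$, the optimal cost is asymptotically $0.37$ rounds per bit. The `GraDeS` bound is $9.0$, and the bound of Zhao and Luo is $0.96$ even if $\delta_{3s}=\delta_{2s}$. The optimal cost stays below $0.79$ rounds per bit for all $\delta<1/\sqrt2$, and is infinite beyond that value.

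Our algorithm rescales the heavy-ball method (Polyak, 1964) so that it conserves the usual energy of the leapfrog scheme. Two ideas are added. The first is a sparsification step that admits only $O(s/\ell)$ wrong coordinates at a time and adds only $O(\ell)$ energy over the *entire execution*. The second removes the wrong coordinates without losing the momentum. Over $\ell$ steps, the old state is rotated by a right angle into auxiliary vectors, which are then deleted. As in interaction-free measurement (Kwiat et al., 1995), a slow rotation costs only $O(\ell^{-2})$ per step. The total overhead is $O(\ell+L/\ell^2)$, which suggests $\ell=L^{1/3}$. The lower bound shows that this exponent belongs to the problem itself.

## 2. Algorithm `MoRS` and its properties

Fix $0<\delta<1/\sqrt2$ and suppose $\delta_{2s}\le\delta$. Then

$$\rho+1/\rho=2/\delta,\qquad \rho<\sqrt2-1,\qquad \sqrt{1-\delta}\ge0.54,\qquad\sqrt{1+\delta}\le1.31.$$

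All implied constants depend only on $\delta$. We allow $y=\Phi x^*+e$ with a noise vector $e$. Let $S=\operatorname{supp}(x^*)$. A *false coordinate* of a vector is a nonzero coordinate outside $S$. The map $P_U$ keeps the coordinates in $U$, and $H_s$ keeps the $s$ largest in magnitude.

**Definition 2.1** *Let $k\ge0$ be an integer and $\lambda=5/\sqrt{k+1}$. Call an entry of $w\in\mathbb R^n$ small if its magnitude is at most $\lambda$. If there are at most $k$ small entries, put $\tau=0$ and $\Lambda_k(w)=w$. Otherwise let $\tau$ be the $(k+1)$-st largest magnitude among them. Then $\Lambda_k(w)$ is obtained by moving the $k$ largest small entries towards zero by $\tau/2$ and setting the other small entries to zero.*

The algorithm works with pairs $\mathbf u=(b,\alpha)\in\mathbb R^n\times\mathbb R$. Such a pair has *weight* $\alpha$ and *represents* the unknown vector $u=b-\alpha x^*$. If a pair of large weight represents a short vector, then $b/\alpha$ is close to $x^*$. Put

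$$M=\frac{I-\Phi^\top\Phi}{\delta},\qquad \mathbf M(b,\alpha)=\frac1\delta\Big(b-\Phi^\top(\Phi b-\alpha y),\ \alpha\Big).$$

Then $\mathbf M\mathbf u$ represents $Mu+(\alpha/\delta)\Phi^\top e$. Given $R\ge\|x^*\|$ and $L\ge1$, set

$$\ell=\max\{8,\lceil L^{1/3}\rceil\},\quad\epsilon=\frac\pi{2\ell},\quad k=\Big\lfloor\frac s{8\ell}\Big\rfloor,\quad K=\frac{42}\rho,\quad\bar\omega=\frac{2^{L+1}K}R.$$

The subroutine `Refine`, given in Lemma 2.5, reduces the error by a constant factor in $O(1)$ rounds.

**Algorithm 1** `MoRS`$(R,L)$

1. Set $x\leftarrow0$ and $\omega\leftarrow1/R$.
2. *(Begin a run.)* Set $x\leftarrow$ `Refine`$(x,K/\omega)$, $\ \mathbf u\leftarrow\frac{\omega}{1-\rho^2}(x,1)$, $\ \mathbf v\leftarrow\rho\mathbf u$, and $\mathbf u^\circ,\mathbf v^\circ\leftarrow0$.
3. *(Begin a step.)* Set $(w,\omega)\leftarrow2(\mathbf M\mathbf u-\mathbf v)$ and $z\leftarrow\Lambda_k(w)$.
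4. If $\|z\|_0\le s+2k$ and $\|\Phi z-\omega y\|\le6$, *accept* the step and set $x\leftarrow z/\omega$. Otherwise *reject* it.
5. If $\omega\ge\bar\omega$, return $H_s(x)$. Otherwise, if the step was rejected, go to line 2.
6. Set $(\mathbf u,\mathbf v,\mathbf u^\circ,\mathbf v^\circ)\leftarrow(\mathbf v+(z,\omega),\ \mathbf u,\ \mathbf v^\circ,\ \mathbf u^\circ)$.
7. Set $(\mathbf u,\mathbf u^\circ)\leftarrow(\mathbf u\cos\epsilon-\mathbf u^\circ\sin\epsilon,\ \mathbf u\sin\epsilon+\mathbf u^\circ\cos\epsilon)$, and likewise for $(\mathbf v,\mathbf v^\circ)$.
8. If the number of steps in this run is a multiple of $\ell$, set $\mathbf u^\circ,\mathbf v^\circ\leftarrow0$. Go to line 3.

With each pair $(b,\alpha)$ we store $\Phi b$ and update it by linearity. A step then needs one product with $\Phi^\top$ and the single product $\Phi z$. Apart from `Refine`, a run of $j$ steps takes at most $j+1$ rounds.

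**Noiseless recovery.** Our main results are the following matching bounds.

**Theorem 2.1** *Let $y=\Phi x^*\ne0$ with $x^*$ $s$-sparse. Then* `MoRS`$(2\|y\|,L+2)$ *returns an $s$-sparse vector within $2^{-L}\|x^*\|$ of $x^*$ after at most*

$$\frac L{\log(1/\rho)}+O(L^{1/3})\tag{1}$$

*rounds, with $O(m+n)$ further operations per round.*

**Theorem 2.2** *There are $c,C>0$, depending only on $\delta$, for which the following algorithms need at least $L/\log(1/\rho)+cL^{1/3}-C$ rounds to guarantee $L$ bits:*

*(a) all deterministic algorithms;*

*(b) for any $\zeta>0$, all randomized algorithms that succeed with probability at least $1/2$ when each product may be returned with an adversarial error of at most $\zeta$ times the norm of the vector multiplied.*

Hence $T^*(\delta,L)=L/\log(1/\rho)+\Theta(L^{1/3})$ as $L\to\infty$. The range of $\delta$ cannot be extended past its endpoint.

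**Proposition 2.3** *If instead $1/\sqrt2<\delta<1$, then $T^*(\delta,1)=\infty$.*

**Recovery with noise.** The same speed is maintained down to the noise level.

**Theorem 2.4** *There is a constant $D$, depending only on $\delta$, with the following property. Let $y=\Phi x^*+e$, where $x^*$ is $s$-sparse, $\|x^*\|\le R$ and $D\|e\|\le2^{-L}R$. Then* `MoRS`$(R,L)$ *returns an $s$-sparse vector within $2^{-L}R$ of $x^*$ in the number of rounds (1).*

### 2.1. Proof of Theorems 2.1 and 2.4

When $e=0$ we have $\|x^*\|\le2\|y\|\le4\|x^*\|$, so it suffices to prove Theorem 2.4. We start with `Refine`. It combines two known tools: the generalized conditional gradient method (see Bach, 2015) and the argument of Cai and Zhang (2014).

**Lemma 2.5** *There are a constant $\eta>0$ and a procedure* `Refine`$(x,r)$ *using $O(1)$ rounds and linear extra work, such that if $\|x-x^*\|\le r$ and $\|e\|\le\eta r$, the output is within $r/(2K)$ of $x^*$ and has at most $s/2$ false coordinates.*

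*Proof.* Scale so that $r=1$, and let $\eta<1$ be fixed later. Put

$$\Psi(v)=\|y-\Phi v\|^2,\qquad J(v)=\frac\eta{\sqrt s}\|v\|_1+\eta^2\|v-x\|^2,\qquad F=\Psi+J.$$

Start from $b=H_s(x)$. Repeatedly let $v$ minimize $\langle\nabla\Psi(b),v\rangle+J(v)$ over $s$-sparse vectors, and replace $b$ by $b^+=b+\gamma(v-b)$, where $\gamma=\eta^4/89$. The objective is separable, so $v$ is found by optimizing each coordinate and keeping the $s$ largest gains.

Let $d=\|v-x^*\|$ and $\Delta=\|\Phi(b-x^*)\|$. Comparing $v$ with $x^*$ gives

$$0\ge\langle\nabla\Psi(b),v-x^*\rangle+J(v)-J(x^*)\ge-3(\Delta+\eta)d-\eta d+\eta^2(d^2-2d).$$

Thus $\eta^2d\le3\Delta+6\eta$, and $\|\Phi(v-b)\|^2\le(5\Delta+8\eta)^2/\eta^4\le(\Delta^2+\eta^2)/\gamma$. By convexity of $J$ and the same comparison,

$$F(b^+)\le F(b)+\gamma\big(F(x^*)-F(b)-\Delta^2\big)+\gamma^2\|\Phi(v-b)\|^2\le F(b)+\gamma\big(F(x^*)-F(b)+\eta^2\big).$$

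Initially $F(b)-F(x^*)\le18$. After a number of rounds depending only on $\eta$, therefore, $F(b)\le F(x^*)+2\eta^2$. This implies

$$\Psi(b)+\frac\eta{\sqrt s}\big(\|b\|_1-\|x^*\|_1\big)\le4\eta^2.$$

For $h=b-x^*$ it follows that

$$\|P_{S^c}h\|_1\le\|P_Sh\|_1+4\eta\sqrt s,\qquad\|\Phi h\|\le3\eta+\sqrt{\eta\|h\|}.\tag{2}$$

Let $p=H_s(h)$, $A=\|p\|$ and $B=A+4\eta$. Then $\|h-p\|_1\le B\sqrt s$ and $\|h-p\|_\infty\le B/\sqrt s$. The vertices of the polytope given by these two bounds are $s$-sparse. So $h-p$ is a convex combination of $s$-sparse vectors $q$ with $\|q\|\le B$ and support disjoint from that of $p$. In particular $\|h\|\le A+B$. For each such $q$, RIP gives

$$\begin{aligned}4\sqrt2\,\langle\Phi p,\Phi(p+q)\rangle&=\|\Phi((\sqrt2+1)p+q)\|^2-\|\Phi((\sqrt2-1)p-q)\|^2\\&\ge(4\sqrt2-6\delta)A^2-2\delta B^2.\end{aligned}$$

Average over $q$ and use (2). If $A\ge\eta$, we obtain $(4\sqrt2-8\delta)A^2=O(A\sqrt{\eta A})$. Since $\delta<1/\sqrt2$, in either case $\|h\|\le C_1\eta$, where $C_1\ge1$ depends only on $\delta$.

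Finally, delete the entries of $b$ of magnitude at most $2C_1\eta/\sqrt s$. At most $s/4$ false coordinates survive, and the error is at most $3C_1\eta$. Take $\eta=1/(6KC_1)$. ∎

Next we show that the rotation barely slows the growth of the weights.

**Lemma 2.6** *Each step multiplies $\omega$ by a factor between $(1-4\epsilon^2)/\rho$ and $2/\rho$, and the former is at least 2. In line 3, the weight of $\mathbf u$ is positive and at most the new $\omega$.*

*Proof.* Let $\alpha,\beta$ be the weights of $\mathbf u,\mathbf v$. Put $g=\alpha-\rho\beta$ and $h=\beta-\rho\alpha$, and define $g^\circ,h^\circ$ likewise from $\mathbf u^\circ,\mathbf v^\circ$. A run starts with $g=\omega$ and $h=g^\circ=h^\circ=0$. Line 3 sets $\omega=g/\rho-h$, and lines 6–7 produce

$$\begin{aligned}g_+&=(g/\rho)\cos\epsilon-h^\circ\sin\epsilon,&h_+&=\rho h\cos\epsilon-g^\circ\sin\epsilon,\\g^\circ_+&=(g/\rho)\sin\epsilon+h^\circ\cos\epsilon,&h^\circ_+&=\rho h\sin\epsilon+g^\circ\cos\epsilon.\end{aligned}$$

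We claim that $|g^\circ|,|h^\circ|\le2\epsilon g$ and $|h|\le2\epsilon^2g$ throughout. These bounds imply

$$1-2\epsilon^2\le\rho g_+/g\le1+\epsilon^2,\qquad|g^\circ_+|,|h^\circ_+|\le(1+2\rho)\epsilon g/\rho,\qquad|h_+|\le2(1+\rho)\epsilon^2g.$$

Since $\epsilon\le1/5$ and $\rho<0.415$, the claim is preserved. Line 8 also preserves it.

Hence $|\rho\omega/g-1|\le\epsilon^2$ in line 3. The first step of a run multiplies $\omega$ by $1/\rho$. For later steps, $\rho$ times the factor lies between $(1-2\epsilon^2)(1-\epsilon^2)/(1+\epsilon^2)\ge1-4\epsilon^2$ and $(1+\epsilon^2)^2/(1-\epsilon^2)\le2$. Finally, $0<\alpha=(g+\rho h)/(1-\rho^2)\le2g\le\omega$. ∎

The following lemma is the central estimate. It bounds the combined effect of all sparsifications, however many there are.

**Lemma 2.7** *Suppose $\omega_{t+1}\ge2\omega_t>0$ and $\|P_S(w_t-\omega_tx^*)\|\le5$ for all $t$. Put $z_t=\Lambda_k(w_t)$ and $W_t=\max\{0,\langle\omega_tx^*-z_t,\ w_t-z_t\rangle\}$. Then $\sum_tW_t\le900s/(k+1)$.*

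*Proof.* Write $a_t=\omega_tx^*$ and $\xi=w_t-z_t$. By Definition 2.1, $\xi$ is supported on the small entries of $w_t$, and

$$\|\xi\|_\infty\le\tau\le\lambda,\qquad\langle\xi,z_t\rangle\ge k\tau^2/4.$$

Split the small entries in $S$ into the set $A_t$ where $|a_{t,i}|\le2\lambda$ and the set $B_t$ where $|a_{t,i}|>2\lambda$. On $B_t$ we have $|w_{t,i}-a_{t,i}|>|a_{t,i}|/2>\lambda$. Thus $\|P_{B_t}a_t\|\le10$, and $B_t$ is empty if $k=0$. Maximizing over $\tau$ gives

$$\langle a_t-z_t,\xi\rangle\le\lambda\|P_{A_t}a_t\|_1+\tau\|P_{B_t}a_t\|_1-\frac{k\tau^2}4\le\lambda\|P_{A_t}a_t\|_1+\frac{2\|P_{B_t}a_t\|_1^2}{k+1}.$$

Because $\omega_t$ at least doubles, each $i\in S$ contributes at most $4\lambda$ to $\sum_t\|P_{A_t}a_t\|_1$. The first terms therefore sum to at most $4\lambda^2s=100s/(k+1)$.

Let $n_j$ count the coordinates that belong to $B_j$ and to no later $B_t$, so that $\sum_jn_j\le s$. Their $\ell_1$ mass in $a_j$ is at most $10\sqrt{n_j}$. Hence

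$$\|P_{B_t}a_t\|_1\le10\sum_{j\ge t}2^{t-j}\sqrt{n_j}.$$

By Young's convolution inequality, $\sum_t\|P_{B_t}a_t\|_1^2\le400s$. ∎

We now prove Theorem 2.4. Let $\omega_t$ be the weight computed in step $t$. By Lemma 2.6, $\sum_t\omega_t\le4\bar\omega/\rho$. Choose $D$ so large that $\|e\|\le\eta K/\bar\omega$ and

$$\sum_t\nu_t\le\frac14,\qquad\text{where }\nu_t=\frac{3\omega_t\|e\|}\delta.\tag{3}$$

In any step, write $p=z-\omega x^*$.

**Correctness.** In an accepted step, $\|\Phi p\|\le7$ and $p$ has at most $2s+2k$ nonzero entries. Since $k\le s/64$, we have $\|p-H_{2s}(p)\|\le\|H_{2s}(p)\|/8$. Thus

$$\|\Phi p\|\ge(0.54-1.31/8)\|H_{2s}(p)\|\ge\|p\|/3,$$

and $\omega\|x-x^*\|\le21$ after the step. A rejected step keeps $x$ and multiplies $\omega$ by at most $2/\rho$. By induction, $\omega\|x-x^*\|\le K$ at every call of `Refine`, which restores it to at most $1/2$. The bound $K$ also holds at termination. The output therefore has error at most $2\|x-x^*\|\le2K/\bar\omega=2^{-L}R$.

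**The energy.** For the vectors represented by the four pairs, put

$$Q(u,v)=\|u\|^2+\|v\|^2-2\langle u,Mv\rangle,\qquad E=Q(u,v)+Q(u^\circ,v^\circ).$$

If $u,v$ are supported in a set $U$ with $|U|\le2s$, then $\|P_UMP_U\|\le1$, and so

$$Q(u,v)=\|P_U(Mu-v)\|^2+\|u\|^2-\|P_UMu\|^2\ge\|P_U(Mu-v)\|^2.\tag{4}$$

A run starts with $\|u\|\le1$ and $E\le(1+\rho)^2\le2$. Line 7 preserves $E$, since $Q$ is a quadratic form. Line 3 gives

$$w-\omega x^*=2(Mu-v)+\nu,\qquad\|P_U\nu\|\le\nu_t\ \text{ whenever }|U|\le2s,\tag{5}$$

where $\nu=(2\alpha/\delta)\Phi^\top e$ and $\alpha\le\omega$ is the weight of $\mathbf u$.

**The supports.** Divide a run into blocks of $\ell$ steps. Apart from adding $p$, line 6 is a swap, and this swap commutes with the rotation in line 7. During one block the initial state is therefore rotated by $\ell\epsilon=\pi/2$ into $(u^\circ,v^\circ)$, and line 8 deletes it. Consequently, at the start of a step, all four vectors are supported in the set $U_0$ consisting of $S$, the support of the run's initial $x$, and the supports of the earlier vectors $z$ of the current and previous blocks.

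Call a step *regular* if it and all earlier steps of its run begin with $E\le4$. We claim that in a regular step $z$ has at most $2k$ false coordinates. By induction,

$$|U_0|\le s+\lfloor s/2\rfloor+2k(2\ell-1)\le2s-\max\{2k,1\}.$$

By (4) and (5), $\|P_U(w-\omega x^*)\|\le5$ for every $U\supseteq U_0$ of size at most $2s$. Such a set can contain any $k+1$ further coordinates, so at most $k$ entries of $w$ outside $S$ exceed $\lambda$ in magnitude. The map $\Lambda_k$ keeps at most $k$ small entries, which proves the claim.

We may also apply Lemma 2.7 to the sequence of all regular steps of all runs. It gives $\sum W_t\le7200\ell$.

**The number of rejections.** In a regular step, let $E'$ be the energy that line 6 would produce, whether or not the step is accepted. Apply (4) to $(u,v)$ and $(u,v+p)$ with $U=U_0\cup\operatorname{supp}(z)$. This gives $\|p\|\le2+\sqrt{E'}$. Also, by (4), line 8 cannot increase the energy. Expanding $Q$ and using (5),

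$$E'-E=\langle p,\ p-2(Mu-v)\rangle=\langle\omega x^*-z,\ w-z\rangle+\langle p,\nu\rangle\le W_t+(2+\sqrt{E'})\nu_t.\tag{6}$$

Suppose the regular steps of a run have $\sum W_t\le1$. At the first step with $E'>4$, summing (6) and using (3) would give $E'\le2+1+E'/4$, a contradiction. So every step of this run is regular and has $\|p\|\le4$. Then $\|z\|_0\le s+2k$ and $\|\Phi z-\omega y\|\le4\cdot1.31+\omega\|e\|\le6$, and every step is accepted.

Thus a run that ends in a rejection contributes more than 1 to $\sum W_t$, and there are $O(\ell)$ runs. By Lemmas 2.5 and 2.6, the number of rounds is at most

$$\frac{L+O(1)}{\log((1-4\epsilon^2)/\rho)}+O(\ell)=\frac L{\log(1/\rho)}+O\Big(\frac L{\ell^2}+\ell\Big),$$

which is (1). ∎

## 3. Lower Bounds

The classical hard instance for linear systems is a chain, of which each round reveals one link (Nemirovsky & Yudin, 1983). We add a weak coupling between links at distance two, which makes the solution decay more slowly along the chain. Such a coupling would ordinarily reveal two links per round. Here it acts through a dense vector that conceals the location of the later, sparse link.

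### 3.1. Proof of Theorem 2.2

Consider an algorithm using $T$ rounds. Put

$$N=T+2,\qquad\theta=\kappa N^{-2/3},\qquad r=\rho-\theta/4,\qquad\chi=6\theta\sqrt N.$$

Note that $\chi\le6\kappa$ and $\chi^4=6^4\kappa^3\theta$. Since $\rho<1/2$, we can fix $\kappa>0$, depending only on $\delta$, so that

$$\theta\le\rho,\quad r+\theta\le\tfrac12,\quad(r+\theta)^2\le\tfrac r2,\quad8\theta(r+\theta)\le r,\quad\chi^2\le\tfrac\rho2,\quad\frac{32\chi^4}{r\rho^2}\le\frac\theta8.\tag{7}$$

**The instance.** In this section $k\ge2N$ is a free integer parameter. Let $s=3kN$, $d=\lceil48s/\theta\rceil$ and $n=Nd$, and let $\sqrt{k/d}\le\beta\le1$. Split the coordinates into $N$ groups of size $d$. In group $j$ we shall choose orthonormal vectors $f_j,h_j$ such that

$$\|f_j\|_\infty\le\sqrt{2/d}\qquad\text{and}\qquad v_j=h_j+\beta f_j\ \text{ is $3k$-sparse}.\tag{8}$$

We shall also choose orthonormal $g_0,\dots,g_N\in\mathbb R^{2d}$. Let $\Pi$ project onto the orthogonal complement of all the $f_j$ and $h_j$. For $x\in\mathbb R^n$, put $p_j=\langle h_j,x\rangle$ and $q_j=\langle f_j,x\rangle/\beta$, with $p_j=q_j=0$ unless $1\le j\le N$. Define

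$$A_j(x)=p_j-(r+\theta)p_{j-1}+\theta q_{j+1},\qquad\Phi x=\Big(\frac1{\sqrt{1+\rho^2}}\sum_{j=0}^NA_j(x)g_j,\ \ \Pi x\Big).$$

**Lemma 3.1** *Every such matrix has $\delta_{2s}\le\delta$.*

*Proof.* Let $x$ be $2s$-sparse and $t=\|\Pi x\|$. Since $(1+\rho^2)(1\pm\delta)=(1\pm\rho)^2$, we must show that

$$Z=\sum_{j=0}^NA_j(x)^2+(1+\rho^2)t^2$$

lies between $(1-\rho)^2\|x\|^2$ and $(1+\rho)^2\|x\|^2$.

By (8), every $3s$-sparse $b$ satisfies $\sum_j|\langle f_j,b\rangle|\le\sqrt{6s/d}\,\|b\|$, and $6s/d\le\theta/8$. Taking $b=x$ gives

$$(1-\theta/8)\|x\|^2\le\|p\|^2+t^2\le\|x\|^2.\tag{9}$$

Now take $b=x-\sum_jp_jv_j$. It is orthogonal to every $h_j$, and $\Pi b=\Pi x$, so $\|b\|^2\le2t^2$. Also $\langle f_j,b\rangle=\beta(q_j-p_j)$. Therefore

$$\theta\|q-p\|_1\le\theta\sqrt{12s/k}\;t=\chi t.$$

Put $B_j=p_j-(r+\theta)p_{j-1}+\theta p_{j+1}$. Then $A_j(x)=B_j+\theta(q_{j+1}-p_{j+1})$ and $|B_j|\le2\|p\|_\infty$, so

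$$\Big|\sum_{j=0}^N\big(A_j(x)^2-B_j^2\big)\Big|\le4\chi t\|p\|_\infty+\chi^2t^2\le\rho t^2+\frac{8\chi^2}\rho\|p\|_\infty^2.\tag{10}$$

Let $\Delta_\pm=\sum_{j\in\mathbb Z}(p_j\pm p_{j-1})^2$. For either sign,

$$2\|p\|_\infty^2\le\sum_j|p_j^2-p_{j-1}^2|\le\sqrt{\Delta_+\Delta_-}\le2\|p\|\sqrt{\Delta_\pm}.$$

The last condition in (7), which is the one that forces the exponent $2/3$, now gives

$$\frac{8\chi^2}\rho\|p\|_\infty^2\le\frac r2\Delta_\pm+\frac\theta8\|p\|^2.\tag{11}$$

The Fourier multiplier of the convolution $p\mapsto B$ has squared modulus

$$1+r^2-2r\cos\psi+4\theta(r+\theta)\sin^2\psi.$$

By (7), this lies between $(1-r)^2+2r(1-\cos\psi)$ and $(1+r)^2-r(1+\cos\psi)$. Outside $0\le j\le N$, only $B_{N+1}$ can be nonzero, and $B_{N+1}^2=(r+\theta)^2p_N^2\le r\Delta_-/2$. Parseval's identity yields

$$(1-r)^2\|p\|^2+\frac r2\Delta_-\le\sum_{j=0}^NB_j^2\le(1+r)^2\|p\|^2-\frac r2\Delta_+.$$

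We have $(1-r)^2\ge(1-\rho)^2+\theta/4$ and $(1+r)^2\le(1+\rho)^2-\theta/4$. Together with (10) and (11), this gives

$$\big((1-\rho)^2+\theta/8\big)(\|p\|^2+t^2)\le Z\le(1+\rho)^2(\|p\|^2+t^2).$$

The lemma follows from (9). ∎

**The signal.** Put $\tau_{N+1}=0$ and $\tau_j=(r+\theta)/(1+\theta\tau_{j+1})$ for $j=N,\dots,2$. Then

$$\tfrac12\ge\tau_j\ge(r+\theta)(1-\theta/2)\ge\rho+\theta/2.$$

Let $c_1=1$, $c_j=\tau_jc_{j-1}$ and $x^*=\sum_{j=1}^Nc_jv_j$. This vector is $s$-sparse, and

$$\|x^*\|\le2,\qquad\langle h_N,x^*\rangle=c_N\ge(\rho+\theta/2)^{N-1}.\tag{12}$$

For $x=x^*$ we have $p=q=c$, $\Pi x^*=0$ and $A_j(x^*)=0$ for $2\le j\le N$. Hence $y=\Phi x^*$ depends only on $g_0$ and $g_1$.

**Deterministic algorithms.** Take $k=2N$ and $\beta=\sqrt{k/d}$. We choose the vectors as the algorithm runs, each orthogonal to all earlier queries in its space. A query $(a,b)$ to $\Phi^\top$ counts as one query in $\mathbb R^{2d}$ and one in $\mathbb R^n$.

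Before round $i$, the vectors $g_0,\dots,g_i$, $h_1,\dots,h_i$ and $f_1,\dots,f_{i+1}$ have been chosen. For $i=1$ this fixes $y$. The query $x$ to $\Phi$ will have $A_j(x)=0$ for $j>i+1$, so we can answer it after choosing $g_{i+1}$. The query $(a,b)$ to $\Phi^\top$ will have $\langle g_j,a\rangle=0$ for $j>i+1$, so we can answer it after choosing $h_{i+1}$ and $f_{i+2}$. The terms $\Pi x$ and $\Pi b$ do not depend on later choices. After round $T$ we choose $g_N$ and $h_N$, making $h_N$ orthogonal to the output $\hat x$ as well. Then $\|\hat x-x^*\|\ge c_N$.

It remains to satisfy (8). Within one group, let $V$ be the span of the restrictions of the vectors to be avoided, including $f_j$ when $h_j$ is being chosen. Then $\dim V\le k-2$.

For $f_j$, normalize a vertex of $[-1,1]^d\cap V^\perp$. Such a vertex has at least $d-k\ge d/2$ entries equal to $\pm1$.

For $h_j$, let $\sigma\in\{\pm1\}^d$ be a sign vector of $f_j$, and take a vertex $v$ of the polytope

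$$0\le\sigma_iv_i\le k^{-1/2},\qquad\langle\sigma,v\rangle=\beta\|f_j\|_1,\qquad v-\beta f_j\perp V.$$

The polytope contains $\beta f_j$. Since $\|v\|_1\le\sqrt k$, at most $k$ entries of $v$ have magnitude $k^{-1/2}$, and at most $k$ lie strictly between their bounds. Moreover $\|v-\beta f_j\|\le\|v\|\le1$. The space $V^\perp$ contains a nonzero $k$-sparse vector. Adding a suitable multiple of it to $v$ gives a $3k$-sparse $v_j$ for which $h_j=v_j-\beta f_j$ is a unit vector in $V^\perp$.

**Randomized algorithms.** We hide the vectors at random, as in Woodworth and Srebro (2016). Take $\beta=\sqrt{k/(d-k)}$. Independently for each $j$, let $f_j$ have random entries $\pm d^{-1/2}$, let $I_j$ be a random $k$-subset of its group, and put $v_j=(\beta d/k)P_{I_j}f_j$. Then $h_j=v_j-\beta f_j$ is a unit vector orthogonal to $f_j$, and (8) holds. Let the $g_j$ form a uniformly random orthonormal system.

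Reveal the vectors on the same schedule as before. Compute *truncated* answers by replacing with zero the inner products of each query with the vectors unrevealed when it was made. On these answers, each query depends only on the algorithm's coins and the revealed vectors. Conditionally on those, symmetry shows that every unrevealed vector has second moment matrix at most $I/(d-1)$.

An answer omits $O(N)$ inner products, each multiplying a vector of norm $O(1/\beta)$. Its expected error, relative to the norm of the query, is therefore $O(N/\sqrt k)$. Let $k\to\infty$. With probability tending to one, all truncated answers are within the tolerance $\zeta$, and $|\langle h_N,\hat x\rangle|\le c_N\|\hat x\|/6$. On this event $\|\hat x-x^*\|\ge c_N/2$: use $h_N$ if $\|\hat x\|\le3$, and $\|x^*\|\le2$ otherwise. The adversary gives truncated answers whenever they are permitted, and exact ones otherwise. By averaging, this error occurs with probability above $1/2$ on some fixed instance.

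In both cases, (12) shows that $L$ bits require $2^{2-L}\ge(\rho+\theta/2)^{N-1}$. Since $N\theta=\kappa N^{1/3}$,

$$L\le T\log(1/\rho)-\Omega(T^{1/3})+O(1),$$

which proves the theorem. ∎

In part (a), $s=O(T^2)$ and $n=O(T^{11/3})$, so the hard instances have polynomial size.

### 3.2. Proof of Proposition 2.3

We hide the example of Davies and Gribonval (2009) from the algorithm. Suppose $T$ rounds suffice. Let $b=1-1/\sqrt2$, let $n$ be large, and put $s=\lceil bn\rceil+2T+2$. Supply $y=\sqrt{1+\delta}\,b\mathbf 1$, and answer all queries as if $\Phi=\sqrt{1+\delta}\,I$.

Let $V$ be spanned by $\mathbf 1$, the queries and the output. Take a vertex $x^*$ of $\{x\in[0,1]^n:x-b\mathbf 1\perp V\}$. Its entries sum to $bn$, and at most $2T+2$ are fractional, so it is $s$-sparse. With $h=x^*-b\mathbf 1$, the matrix

$$\Phi=\sqrt{1+\delta}\,\big(I-hh^\top/\|h\|^2\big)$$

agrees with all the answers and satisfies $\Phi x^*=y$. For $2s$-sparse unit vectors $x$, as $n\to\infty$,

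$$1\ge\frac{\|\Phi x\|^2}{1+\delta}\ge\frac{\|h-H_{2s}(h)\|^2}{\|h\|^2}\longrightarrow\frac{(1-2b)b^2}{b(1-b)}=3-2\sqrt2>\frac{1-\delta}{1+\delta}.$$

Thus $\delta_{2s}\le\delta$ for large $n$. The output lies in $V$, so its error is at least $\|h\|=(\sqrt{1-b}+o(1))\|x^*\|>\|x^*\|/2$. ∎

## 4. Conclusions

For $\delta_{2s}\le\delta<1/\sqrt2$, sparse recovery can proceed at the Chebyshev rate uniformly over all signals, and not knowing the support costs $\Theta(L^{1/3})$ additional rounds. The result is asymptotic in $L$. Our constant in the second term is large, the algorithm needs the bound $\delta$, and we make no claim about its speed in practice. We have not determined the best constant in the second term or the behaviour at $\delta=1/\sqrt2$. We also do not know whether the lower bound holds for randomized algorithms given perfectly exact products.
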